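# Optimal Offline Link Switching for LQG Control under Costly Random Delays with Increasing Hazard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a networked control system (NCS), paying for a faster link usually buys a better delay distribution rather than a fixed delay. Packets can then overtake each other, and the value of a transmission depends on all others in flight. In this article, we solve the resulting average-cost LQG problem over all offline schedules, for a fully observed plant and independent packet delays. We assume that each link upgrade acts as an additional path with nondecreasing hazard rate and, if there are more than two links, that upgrades have diminishing returns and nondecreasing marginal prices. The optimal schedule switches between at most two adjacent links in a balanced (Sturmian) pattern. For a given budget, it minimizes every tail probability of the age of information, so the same schedule is optimal for every plant. In continuous time, it follows that periodic sampling minimizes the age in stochastic order, among offline sampling rules of a given rate, in every infinite-server network with nondecreasing hazard rate. The proof rests on a new convex-order inequality for filtered integer sequences. An example shows that the hazard assumption cannot be dropped.

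## I. Introduction

When a network sells several levels of latency, a control loop must decide which samples deserve the expensive service. Maity, Mamduhi, Hirche, Johansson and Baras [1] posed this problem for links with deterministic delays. They showed that link selection can be computed offline by a mixed integer linear program, and left open the structure of its solution and the design of prices for a desired utilization. Several loops are treated in [2].

Network delays, however, are typically random. Estimation from randomly delayed packets is understood for a given transmission pattern [3], and the performance of a loop is known to be a function of the age of its freshest sample [4], [5]. Optimal sampling is known when a single server delivers packets in order and the sender observes its state [6]. The choice between a fast unreliable channel and a slow one is studied in [7]. When packets travel independently, the network is an infinite-server queue. Its average age has been computed for Poisson and renewal sampling [8], [9]. To our knowledge, the best sampling pattern has not been determined, even for exponential delays.

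Evenly spread transmissions are the natural candidate. Such balanced sequences are optimal for multimodular costs [10], [11], for convex pair interactions [12], and for scalar Kalman filtering with costly, undelayed observations [13]. With overtaking, the stage cost is neither multimodular nor a pair interaction. The closest result to the one we need is Jenkinson's theorem [14]: among invariant measures of the doubling map with a given mean, the Sturmian measure is least in convex order.

In this article, we prove such an inequality for every nonincreasing convex filter of finite length and every periodic integer input. We use it to solve the offline link switching problem under the hazard and diminishing-returns assumptions of Section II. The optimal schedule and the Pareto frontier are explicit, and the joint design reduces to a convex problem in one variable. Schedules that react to acknowledgements or to the plant state are not considered.

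## II. Problem Formulation

Consider the plant

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,$$

where the $w_k\sim\mathcal N(0,W)$ are independent. There are links $0,1,\dots,D$, ordered from slowest to fastest, with prices $\lambda_0\le\dots\le\lambda_D$. At time $k$, the time-stamped sample $x_k$ is sent on link $\theta_k$. It arrives at time $k+\delta_k$, where $\delta_k\in\{1,2,\dots\}\cup\{\infty\}$. Given the schedule $\theta=(\theta_k)$, the delays are independent, with

$$\Pr(\delta_k>j\mid\theta)=S_{\theta_k}(j).$$

If $S_0\equiv1$, then link $0$ represents silence.

Schedules are *offline*. They may be aperiodic or randomized, but they are drawn before operation, and $(\theta,\delta)$ is independent of the noise. The input $u_k$ is any measurable function of $\theta$ and of the samples received by time $k$, together with their arrival times.

**Assumption 1 (nondecreasing hazard).** For $0\le\ell<D$,

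$$S_{\ell+1}(j)=S_\ell(j)H_\ell(j),\qquad H_\ell(j)=\prod_{i=1}^{j}b_{\ell,i},\qquad 1\ge b_{\ell,1}\ge b_{\ell,2}\ge\dots\ge0 .$$

Thus an upgrade has the effect of sending a copy on an independent path whose hazard rate, $1-b_{\ell,i}$, does not decrease with the elapsed time $i$. The law $S_0$ is arbitrary.

**Assumption 2 (diminishing returns).** For every $j$, we have $H_0(j)\le\dots\le H_{D-1}(j)$. The increments $\lambda_{\ell+1}-\lambda_\ell$ are nondecreasing in $\ell$.

**Remark 1.** Assumption 2 is vacuous for $D=1$. The conditions on the delays cover:

- sending or not sending on one link whose delay has nondecreasing hazard, such as a constant, uniform, shifted geometric or negative binomial delay;
- an arbitrary, possibly lossy, best-effort link with an optional duplicate on such a link;
- geometric links $S_\ell(j)=z_\ell^{\,j}$, where $z_\ell$ is decreasing and log-convex in $\ell$.

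The objective is $J=J_{LQG}+J_{Comm}$, where

$$J_{LQG}=\limsup_{T\to\infty}\frac1T\,\mathsf E\sum_{k<T}\big(x_k^\top Qx_k+u_k^\top Ru_k\big),\qquad J_{Comm}=\limsup_{T\to\infty}\frac1T\,\mathsf E\sum_{k<T}\lambda_{\theta_k}.$$

Here $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable. The *rate* of a schedule is $\limsup_T\frac1T\sum_{k<T}\mathsf E\theta_k$. For $D=1$, it is the utilization of the fast link.

## III. Optimal Control and Switching Strategies

### A. Optimal control strategy

Let $P$ be the stabilizing solution of the algebraic Riccati equation, and set

$$L=(R+B^\top PB)^{-1}B^\top PA,\qquad \tilde P=L^\top(R+B^\top PB)L,\qquad \rho_a=\operatorname{tr}\big(\tilde PA^aW(A^a)^\top\big)\ge0 .$$

The *age* $\Delta_k$ is $k$ minus the latest time stamp received by time $k$, where $x_0$ counts as received at time $0$. Let $\hat x_k$ be the prediction of $x_k$ from $x_{k-\Delta_k}$ and the subsequent inputs. Define

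$$\pi_{a,T}=\frac1T\sum_{k<T}\Pr(\Delta_k>a).$$

The following is the usual separation argument (cf. [1], [4]).

**Lemma 1.** For any offline schedule, the control $u_k=-L\hat x_k$ satisfies

$$\frac1T\,\mathsf E\sum_{k<T}\big(x_k^\top Qx_k+u_k^\top Ru_k\big)\le\operatorname{tr}(PW)+\sum_{a\ge0}\rho_a\pi_{a,T}.$$

For any controller with $J_{LQG}<\infty$, the reverse inequality holds up to $o(1)$ along some sequence $T\to\infty$.

*Proof.* See Appendix A.

### B. Optimal switching strategy

The age exceeds $a$ exactly when none of the last $a$ samples has arrived. Hence

$$\Pr(\Delta_k>a\mid\theta)=\prod_{j=1}^aS_{\theta_{k-j}}(j)\qquad(k>a),\tag{1}$$

and the probability is zero for $k\le a$.

The *balanced schedule* of rate $r\in[0,D]$ is

$$\theta_k=\lfloor(k+1)r+\omega\rfloor-\lfloor kr+\omega\rfloor,\qquad \omega\text{ uniform on }[0,1).$$

It uses only the links $\lfloor r\rfloor$ and $\lceil r\rceil$, and it is periodic when $r$ is rational.

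From any fixed starting time, its sums over $m=1,2,\dots$ consecutive slots are jointly distributed as $\lceil mr-\xi\rceil$, with a single uniform $\xi\in[0,1)$. For $r\in[\ell,\ell+1]$, the expectation of (1) is therefore

$$G_a(r)=\prod_{j=1}^aS_\ell(j)\int_0^1\prod_{m=1}^a b_{\ell,\,a+1-m}^{\,\lceil m(r-\ell)-\xi\rceil}\,d\xi ,\tag{2}$$

with $0^0=1$. The function $G_a$ is continuous and nonincreasing. It is affine between consecutive fractions of denominator at most $a$, because there the jump points of the integrand move linearly and keep their order.

**Theorem 1.** Under Assumptions 1 and 2, every offline schedule of rate at most $r$ satisfies

$$\liminf_{T\to\infty}\pi_{a,T}\ge G_a(r)\qquad\text{for all }a\ge0 .$$

The balanced schedule of rate $r$ attains all these bounds simultaneously. Moreover, each $G_a$ is convex.

*Proof.* See Appendix C.

**Remark 2.** The stage cost (1) is not multimodular. For one geometric link and $a=3$, it is $\psi(n_1,n_2,n_3)=b^{n_1+2n_2+3n_3}$ with $0<b<1$. Then

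$$\psi(0,0,1)+\psi(1,1,0)=2b^3<b^4+b^2=\psi(1,0,1)+\psi(0,1,0),$$

whereas multimodularity [10] requires the opposite inequality.

The following inequality takes the place of multimodularity. Call $c=(c_m)_{m\ge1}$ *admissible* if $c_1\ge c_2\ge\dots\ge0$ and only finitely many terms are nonzero. For an integer sequence $N$ and a real number $r$, define

$$X_N(t)=\sum_{m\ge1}c_m\big(N(t)-N(t-m)\big),\qquad Y_r(\xi)=\sum_{m\ge1}c_m\lceil mr-\xi\rceil .\tag{3}$$

Thus $X_N$ is the output of the nonincreasing convex filter $\varphi(i)=\sum_{m>i}c_m$, $i\ge0$, driven by the increments of $N$. For uniform $\xi$, $Y_r(\xi)$ has the law of that output under a balanced input.

**Theorem 2.** Let $c$ be admissible, and let $N:\mathbb Z\to\mathbb Z$ satisfy $N(t+T)=N(t)+rT$ for all $t$. For every convex $\Phi:\mathbb R\to\mathbb R$,

$$\frac1T\sum_{t=1}^T\Phi\big(X_N(t)\big)\ge\int_0^1\Phi\big(Y_r(\xi)\big)\,d\xi .$$

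*Proof.* See Appendix B.

The increments of $N$ may have either sign. Binary increments with $c_m=2^{-m}$, a limiting case, correspond to the setting of [14].

### C. Communication budgets and prices

Let $\lambda(r)$ be the piecewise linear interpolation of the prices, and define

$$\Gamma(r)=\operatorname{tr}(PW)+\sum_{a\ge0}\rho_aG_a(r)\in[0,\infty].$$

**Theorem 3.** Let Assumptions 1 and 2 hold.

1. Every offline schedule of rate $r$, with any controller, has $J_{LQG}\ge\Gamma(r)$ and $J_{Comm}\ge\lambda(r)$. The balanced schedule of rate $r$ with $u_k=-L\hat x_k$ attains both bounds.
2. The optimal total cost is the value of the convex problem
$$J^*=\min_{0\le r\le D}\big\{\Gamma(r)+\lambda(r)\big\}.$$
3. Under a budget $J_{Comm}\le\bar\lambda$, where $\bar\lambda\ge\lambda_0$, the balanced schedule of rate $\max\{r:\lambda(r)\le\bar\lambda\}$ is optimal for every plant and every choice of $Q$ and $R$.

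*Proof.* Lemma 1, Theorem 1 and Fatou's lemma give $J_{LQG}\ge\Gamma(r)$. Since $\lambda(\cdot)$ is convex and nondecreasing, Jensen's inequality gives $J_{Comm}\ge\lambda(r)$. The balanced schedule has $\pi_{a,T}\le G_a(r)$ and $\mathsf E\lambda_{\theta_k}=\lambda(r)$, so it attains both bounds. The remaining statements follow because $\Gamma$ is convex, nonincreasing and lower semicontinuous. ∎

Under a budget, the scheduler therefore needs to know neither the plant nor the delay laws. For two links, we also obtain the prices that induce a desired utilization.

**Corollary 1.** Let $D=1$, let Assumption 1 hold, and suppose $H_0\not\equiv1$. A utilization $r\in(0,1)$ is optimal if and only if $\lambda_0-\lambda_1\in\partial\Gamma(r)$, and this subdifferential is nonempty. For almost every price difference, a periodic schedule is optimal.

*Proof.* For $r>0$, formula (2) shows that $G_a(r)=O(e^{-\eta a^2})$ for some $\eta>0$, while $\rho_a$ grows at most exponentially. So $\Gamma$ is finite on $(0,1]$, and the first claim follows from Theorem 3.

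The measure $\Gamma''=\sum_a\rho_aG_a''$ is carried by the rationals. Hence the subdifferentials at rational points cover the range of $\partial\Gamma$ on $(0,1)$, up to a null set. ∎

### D. Sampling in continuous time

Suppose that samples are sent at arbitrary, locally finite times, chosen independently of the delays. The delays are i.i.d. with survival function $S$. This is the infinite-server model of [8], [9]. Let $\Delta(t)$ denote the age.

**Corollary 2.** Let $S$ be log-concave with $S(0)=1$, that is, let the delay have nondecreasing hazard. Fix $r>0$, and consider the sampling rules that send at most $rT+o(T)$ samples in $[0,T]$ in expectation. Among them, sampling with period $1/r$ minimizes

$$\liminf_{T\to\infty}\frac1T\int_0^T\Pr\big(\Delta(t)\ge a\big)\,dt$$

simultaneously for all $a>0$.

*Proof.* See Appendix D.

## IV. Examples

### A. Example 1: Retransmission until success

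Let $D=1$, $S_0\equiv1$ and $S_1(j)=2^{-j}$, and allow half of the samples to be sent. Sending every second sample is optimal, and (2) gives

$$G_a(1/2)=\tfrac12\big(2^{-\lfloor a^2/4\rfloor}+2^{-\lfloor(a+1)^2/4\rfloor}\big).$$

The least mean age of any offline schedule is $\sum_aG_a(1/2)\approx2.330$, and every plant has finite cost. Selecting samples by independent fair coins has the same price but gives tails of at least $2^{-a}$. Its cost is infinite for a scalar plant with $|A|\ge\sqrt2$ and $W>0$.

### B. Example 2: A link that gives up

Now let link 1 drop a packet after three attempts, so that $S_1(j)=2^{-\min(j,3)}$. Assumption 1 fails. Take the plant

$$z^0_{k+1}=w_k,\qquad z^i_{k+1}=z^{i-1}_k\quad(1\le i\le5),\qquad y_{k+1}=z^5_k+u_k,$$

with noise variance $2$ and stage cost $y_k^2+u_k^2$. Its optimal state feedback is $u_k=-z_k^5/2$. Here $\rho_5=1$, and all other $\rho_a$ vanish. Let $\lambda_0=0$ and $\lambda_1=1/6$, and omit the constant $\operatorname{tr}(PW)$.

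For the periodic pattern $1100$, the product (1) takes the values $2^{-6},2^{-5},2^{-6},2^{-7}$. Its cost is $9/512+1/12<0.101$.

Formula (2) does not require monotone hazards, so a balanced schedule costs $G_5(r)+r/6$. Jensen's inequality gives $G_5(r)\ge2^{-12r}$, which makes this cost exceed $0.102$ for $r\le2/5$ and for $r\ge3/5$. The cost is affine on $[2/5,1/2]$ and on $[1/2,3/5]$, and it equals $10/512+1/12>0.102$ at $r=1/2$. Thus bursts beat every balanced schedule.

## V. Conclusion

We have determined the optimal offline use of priced links with independent random delays, when upgrades have nondecreasing hazard and diminishing returns. One balanced schedule minimizes the whole age distribution for a given budget. With the certainty equivalent controller, it is therefore optimal for every plant. The exact optimum for general delay laws remains open, as does the problem with acknowledgements.

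## VI. Discussion

### A. Arbitrary delay laws

With two links, doubling the rate compensates for any failure of Assumption 1.

**Proposition 1.** Let $D=1$ and $S_1=S_0H$, where $H$ is any survival function, possibly with losses. Every offline schedule of rate at most $r$ satisfies

$$\liminf_{T\to\infty}\pi_{a,T}\ge G_a\big(\min\{2r,1\}\big)\qquad\text{for all }a .$$

*Proof.* If $2r\ge1$, the claim is immediate from (1). Otherwise, put $\Lambda=-\log H$ and $Z_k=\sum_{j\le a}\Lambda(j)\theta_{k-j}$, so that (1) is a constant times $e^{-Z_k}$.

Fix $z>0$. Define $Z_k^z$ in the same way with $\min\{\Lambda,z\}$ in place of $\Lambda$, and let $I=\sum_{j\le a}\min\{\Lambda(j),z\}$. We have $\min\{Z_k,z\}=\min\{Z_k^z,z\}$. Under the given schedule, the long-run mean of this quantity is at most $\min\{z,rI\}$.

Under the balanced schedule of rate $2r$, the variable $Z_k^z$ has mean $2rI$. It has the form $\sum_mc_m\lceil2mr-\xi\rceil$ with $c_m\ge0$ and $\sum_mc_m\le z$, so its values differ by at most $z$. Hence either $Z_k^z\ge z$ always, or $Z_k^z<2z$ always. In the second case, $\min\{Z_k^z,z\}\ge Z_k^z/2$. In both cases, $\mathsf E\min\{Z_k,z\}\ge\min\{z,rI\}$.

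The claim follows from $e^{-Z}=1-\int_0^\infty\min\{Z,z\}e^{-z}dz$ and the reverse Fatou lemma. ∎

### B. Deterministic delays

The menus of [1] with three or more links violate Assumption 2, but their average-cost problem has a direct solution.

**Proposition 2.** Let the links have finite constant delays $d_0>\dots>d_D$ and arbitrary nondecreasing prices. Put $f(a)=\sum_{i<a}\rho_i$. Over offline schedules,

$$J^*=\operatorname{tr}(PW)+\lambda_0+\min_{\ell,\ 1\le g\le d_0}\frac1g\Big[\lambda_\ell-\lambda_0+\sum_{a=d_\ell}^{d_\ell+g-1}f(a)\Big].$$

The optimum uses a minimizing link $\ell$ every $g$ slots, and the cheapest link otherwise.

*Proof.* Let $v$ be the displayed minimum, and put $F(a)=\sum_{i<a}f(i)$. List the samples that arrive before time $T$ and are the freshest available on arrival. Let their time stamps be $0=t_0<\dots<t_n$ and their delays be $e_0=0,e_1,\dots,e_n$. Set $g_i=t_i-t_{i-1}$.

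The age never exceeds $d_0$, so $g_i\le d_0$ and $t_n\ge T-1-d_0$. Between arrivals $i-1$ and $i$, the age runs from $e_{i-1}$ to $g_i+e_i-1$. Summing and regrouping gives

$$\sum_{k<T}f(\Delta_k)=\sum_{i=1}^n\big[F(g_i+e_i)-F(e_i)\big]+F(T-t_n).$$

The $i$th bracket, plus the excess of that sample's price over $\lambda_0$, is at least $g_iv$. Lemma 1 now gives the lower bound. The stated schedule attains it even if the samples sent in the other slots are discarded. ∎

This agrees with the observation in [1] that mostly two links are used, and that the slow samples rarely enter the estimate.

## VII. Appendix

### A. Proof of Lemma 1

Completing squares gives

$$\mathsf E\sum_{k<T}\big(x_k^\top Qx_k+u_k^\top Ru_k\big)+\mathsf E\,x_T^\top Px_T=T\operatorname{tr}(PW)+\sum_{k<T}\mathsf E\|u_k+Lx_k\|^2_{R+B^\top PB}.$$

Condition on $(\theta,\delta)$. Then $u_k$ and $\hat x_k$ are functions of $w_0,\dots,w_{k-\Delta_k-1}$. The error $x_k-\hat x_k=\sum_{a<\Delta_k}A^aw_{k-1-a}$ is centered and independent of them. The $k$th term on the right is therefore at least $\sum_a\rho_a\Pr(\Delta_k>a)$, with equality for $u_k=-L\hat x_k$. Dropping the terminal term proves the first claim.

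For the second claim, choose $K$ such that $A-KQ^{1/2}$ is stable, and write

$$x_{k+1}=(A-KQ^{1/2})x_k+KQ^{1/2}x_k+Bu_k+w_k.$$

If $J_{LQG}<\infty$, this gives $\sum_{k<T}\mathsf E\|x_k\|^2=O(T)$. The terminal term is then bounded along a subsequence. ∎

### B. Proof of Theorem 2

We show that every input has a set of slots on which the filter output is, on average, at least as large as on the best slots of the balanced input. The set is built causally, by a recursion that follows the Euclidean algorithm on $r$.

Call an integer sequence $(N(t))_{t\ge0}$ *$r$-regular* if $N(t)-rt$ is bounded. A *selector* maps each integer sequence $N$ to a binary sequence $\sigma$, with $\sigma(t)$ depending only on $N(0),\dots,N(t)$. Write $\langle\cdot\rangle$ for the lower limit of time averages, ignoring the finitely many initial terms for which (3) is undefined.

If $N$ is $r$-regular, then $X_N$ is bounded. By telescoping, its time average converges to

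$$r\sum_m mc_m=\int_0^1Y_r(\xi)\,d\xi .\tag{4}$$

**Lemma 2.** Let $r=p/q$ be in lowest terms, and let $\alpha\in\{0,1/q,\dots,1\}$. There is a selector such that, for every $r$-regular $N$ and every admissible $c$, the time average of $\sigma$ converges to $\alpha$, and

$$\langle\sigma X_N\rangle\ge\int_0^\alpha Y_r(\xi)\,d\xi .$$

*Proof.* If $\alpha\in\{0,1\}$, take $\sigma\equiv\alpha$ and use (4). This settles $q=1$. We proceed by induction on $q$.

*Step 1: Reductions.* Adding an integer multiple of $t$ to $N(t)$ shifts $r$ by that integer, and shifts $X_N$ and $Y_r$ by the same constant.

Also, $Y_{-r}(\xi)=-Y_r(1-\xi)$ almost everywhere. Hence, by (4), a selector for $(-r,1-\alpha)$ gives one for $(r,\alpha)$: apply it to $-N$ and take the complement.

We may thus assume $0<\alpha\le1/2$ and $0<r<1$. Subtracting a constant, we also assume $N(0)=0$. Put

$$g=q/p,\qquad \alpha g=n+\beta,\qquad n=\lfloor\alpha g\rfloor .$$

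Then $\beta$ is a multiple of $1/p$. Moreover,

$$n+1\le g,\tag{5}$$

since $n=0$ if $g<2$, and $n+1\le g/2+1\le g$ otherwise. As $p<q$, the induction hypothesis provides a selector for $(-g,\beta)$. Call it the *inner selector*.

*Step 2: Construction.* We scan the slots and construct $\sigma$ together with a comparison sequence $M$. We keep a *level* $j$, initially $1$, and the number $i$ of slots selected at this level, initially $0$. Slot $t$ is processed as follows.

- **(a)** If $N(t)<j$, set $\sigma(t)=0$ and $M(t)=j-1$.
- **(b)** If $N(t)\ge j$ and $i<n$, set $\sigma(t)=1$ and $M(t)=j$, and increase $i$ by one.
- **(c)** If $N(t)\ge j$ and $i=n$, close level $j$. Let $s_j$ be the number of earlier slots with $M<j$, and let $s_0=0$. Let $v_j$ be the output at index $j$ of the inner selector applied to $-s_0,\dots,-s_j$. If $v_j=1$, set $\sigma(t)=1$ and $M(t)=j$. In either case, pass to level $j+1$ with $i=0$. If $v_j=0$, process the same slot again.

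Each slot is processed finitely many times, because each repetition raises the level. The rule is causal and does not depend on $c$. Level $j$ selects exactly $n+v_j$ slots. No slot receives a value below $j$ after level $j$ closes, so $s_j$ counts all slots with $M<j$.

*Step 3: Regularity.* Suppose $|N(t)-rt|\le C$, and let $j_t$ be the level after slot $t$ has been processed. Level $j$ closes only at a slot where $N\ge j$. Hence $j_t\le rt+C+1$.

Let $t'\le t$ be the last unselected slot. It exists because slot $0$ is unselected. Then $j_{t'}>N(t')\ge rt'-C$. The slots $t'+1,\dots,t$ are all selected, and by (5) each level selects at most $g$ slots. Therefore $t-t'\le g(j_t-j_{t'}+1)$, which gives $j_t\ge rt-C-1$.

Since $M(t)\in\{j_t-1,j_t\}$, the sequence $M$ is $r$-regular. It follows that $s_j-gj$ is bounded, so $N'(j)=-s_j$ is $(-g)$-regular. By causality, $v$ is the output of the inner selector on $N'$, and its guarantee applies.

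In particular, $v$ has average $\beta$. There are $rT+O(1)$ levels up to time $T$, so $\sigma$ has average $r(n+\beta)=\alpha$.

*Step 4: Replacing $N$ by $M$.* The bounded sequence $V=N-M$ is nonnegative on selected slots and nonpositive on the others. Hence

$$\sigma(t)\big(V(t)-V(t-m)\big)\ge V^+(t)-V^+(t-m).$$

The right side has bounded partial sums. Multiplying by $c_m$ and summing gives

$$\langle\sigma X_N\rangle\ge\langle\sigma X_M\rangle .\tag{6}$$

*Step 5: A bound at each selected slot.* Let $c_m=0$ for $m>m_0$. Number the selected slots of each level starting from $0$. Let $t$ be selected slot number $i$ of level $j$, with $t,j>m_0$.

All earlier slots have $M\le j$, and exactly $i$ of them have $M=j$. So, for $0\le k\le m_0$, at most $i+s_j-s_{j-k}$ earlier slots have $M\ge j-k$. Since $c$ is nonincreasing, deleting at most $y$ terms from $\sum_mc_m$ leaves at least $\varphi(y)=\sum_{m>y}c_m$. Thus

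$$X_M(t)=\sum_{k\ge0}\sum_mc_m\mathbf 1\{M(t-m)<j-k\}\ \ge\ \sum_{k=0}^{m_0}\varphi(i+s_j-s_{j-k}).\tag{7}$$

The function $\varphi$ is convex on the nonnegative integers, so

$$\varphi(y)\ge\varphi(y_0)-c_{y_0+1}(y-y_0),\quad\text{with equality for }y\in\{y_0,y_0+1\}.\tag{8}$$

Apply (8) to term $k$ of (7), with $y_0=i+\lfloor kg\rfloor$. Put

$$c'_k=c_{\,i+\lfloor kg\rfloor+1},\qquad \kappa_i=\sum_{k\ge0}\Big(\varphi(i+\lfloor kg\rfloor)+c'_k\lfloor kg\rfloor\Big).$$

Terms with $k\ge m_0$ vanish, because $g>1$. The sequence $(c'_k)_{k\ge1}$ is again admissible. Let $X'_i$ and $Y'_i$ be the quantities (3) formed from $c'$, $N'$ and $-g$. We obtain

$$X_M(t)\ge\kappa_i+X'_i(j).\tag{9}$$

*Step 6: Evaluating the bound.* Let $0\le\xi<1$. We have $\lceil-kg-\xi\rceil=-\lfloor kg+\xi\rfloor$, and $\lfloor kg+\xi\rfloor$ is either $\lfloor kg\rfloor$ or $\lfloor kg\rfloor+1$. The equality case of (8) gives

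$$\kappa_i+Y'_i(\xi)=\sum_{k\ge0}\varphi\big(\lfloor kg+i+\xi\rfloor\big)=\sum_mc_m\,\#\{k\ge0:kg+i+\xi<m\}=Y_r\big(r(i+\xi)\big).\tag{10}$$

The last equality uses $r(i+\xi)<1$, which follows from (5).

If $i<n$, every level has a selected slot number $i$. By (4) and (10), the right side of (9) has average $\int_0^1Y_r(r(i+\xi))\,d\xi$ over the levels.

Selected slot number $n$ exists exactly when $v_j=1$. The induction hypothesis and (10) give

$$\big\langle v\,(\kappa_n+X'_n)\big\rangle\ge\int_0^\beta Y_r\big(r(n+\xi)\big)\,d\xi .$$

Sum over $i$, and recall that there are $r$ levels per slot on average. Then

$$\langle\sigma X_M\rangle\ge r\int_0^{n+\beta}Y_r(ry)\,dy=\int_0^\alpha Y_r(\xi)\,d\xi .$$

Together with (6), this completes the induction. ∎

*Proof of Theorem 2.* The number $r=p/q$ is rational, and $N$ is $r$-regular. The function $Y_r$ is nonincreasing, and it is constant on each interval $[i/q,(i+1)/q)$. So, for any real $z$, the set $\{\xi\in[0,1):Y_r(\xi)>z\}$ equals $[0,\alpha)$ for some multiple $\alpha$ of $1/q$. Lemma 2 gives

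$$\frac1T\sum_{t=1}^T\big(X_N(t)-z\big)^+\ge\big\langle\sigma(X_N-z)\big\rangle\ge\int_0^\alpha(Y_r-z)\,d\xi=\int_0^1(Y_r-z)^+d\xi .$$

For affine $\Phi$, the claim holds with equality by (4). Both $X_N$ and $Y_r$ take finitely many values. On a finite set, every convex function is an affine function plus a nonnegative combination of functions $(\cdot-z)^+$. ∎

### C. Proof of Theorem 1

The case $a=0$ is trivial, so let $a\ge1$.

*Periodic schedules.* Let $\theta$ be $T$-periodic on $\mathbb Z$, with mean $r\in[\ell,\ell+1]$. We claim that

$$\frac1T\sum_{k=0}^{T-1}\prod_{j=1}^aS_{\theta_{k-j}}(j)\ge G_a(r).\tag{11}$$

If $S_\ell(a)=0$, the right side vanishes. So let $S_\ell(a)>0$, and suppose first that $H_\ell(a)>0$. Assumption 2 gives

$$S_i(j)\ge S_\ell(j)\,H_\ell(j)^{\,i-\ell}\qquad\text{for every link }i\text{ and all }j\le a.\tag{12}$$

Put $c_m=-\log b_{\ell,a+1-m}$ for $m\le a$, and $c_m=0$ otherwise. This sequence is admissible by Assumption 1. Define $N$ by $N(0)=0$ and $N(t)-N(t-1)=\theta_{-t}-\ell$. Collecting the powers of each $b_{\ell,i}$ yields

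$$\prod_{j=1}^aH_\ell(j)^{\theta_{k-j}-\ell}=\exp\big(-X_N(a-k)\big).$$

Theorem 2, with slope $r-\ell$ and $\Phi(x)=e^{-x}$, now gives (11).

If $H_\ell(a)=0<S_\ell(a)$, then $\ell=0$. Indeed, for $\ell\ge1$, the inequality $H_{\ell-1}(a)\le H_\ell(a)$ would force $S_\ell(a)=0$. For $\ell=0$, inequality (12) still holds and its exponents are nonnegative. Apply Theorem 2 with $\max\{b_{0,i},\varepsilon\}$ in place of $b_{0,i}$, and let $\varepsilon\to0$.

*Convexity.* Concatenate $T$ slots of the balanced schedule of rate $r_1$ with $T$ slots of that of rate $r_2$, and repeat the resulting word periodically. Its mean is within $1/T$ of $(r_1+r_2)/2$. For this word, the expected left side of (11) is at most $\frac12\big(G_a(r_1)+G_a(r_2)\big)+a/T$. Letting $T\to\infty$ and using continuity shows that $G_a$ is midpoint convex, hence convex.

*General schedules.* Extend $\theta_0,\dots,\theta_{T-1}$ periodically, and let $r_T$ be their mean. All but at most $a+1$ terms in (11) are the conditional probabilities (1), and each term is at most one. Taking expectations and applying Jensen's inequality gives

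$$\pi_{a,T}\ge G_a(\mathsf Er_T)-\frac{a+1}{T}.$$

The bound follows because $G_a$ is continuous and nonincreasing. Attainment follows from (2). ∎

### D. Proof of Corollary 2

Fix an integer $n\ge1$, put $\varepsilon=a/n$, and let $y\in[0,\varepsilon)$. Let $\theta_k$ count the samples sent in $(y+k\varepsilon,\,y+(k+1)\varepsilon]$. At time $y+k\varepsilon$, a sample counted by $\theta_{k-j}$ was sent less than $j\varepsilon$ ago. Hence, for $k>n$,

$$\Pr\big(\Delta(y+k\varepsilon)\ge a\big)\ge\mathsf E\prod_{j=1}^nS(j\varepsilon)^{\theta_{k-j}}.\tag{13}$$

The links $S_\ell(j)=S(j\varepsilon)^\ell$, $\ell=0,1,\dots$, satisfy the delay conditions of both assumptions, because $S$ is log-concave and $S(0)=1$. Appendix C uses neither the prices nor the finiteness of $D$. So the lower time average of the right side of (13) is at least $G_n(r\varepsilon)$. Integrating over $y$ and applying Fatou's lemma gives the same bound for the continuous-time average.

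Under sampling with period $1/r$ and uniform phase, the counts $\theta_k$ form the balanced schedule of rate $r\varepsilon$. Thus $G_n(r\varepsilon)$ is the age tail of periodic sampling, computed with each elapsed time rounded up to a multiple of $\varepsilon$. At most $ra+1$ samples are involved, and $S$ is right-continuous. Therefore $G_n(r\varepsilon)$ converges to the exact tail of periodic sampling as $n\to\infty$. ∎

## References

[1] D. Maity, M. H. Mamduhi, S. Hirche, K. H. Johansson, and J. S. Baras, "Optimal LQG control under delay-dependent costly information," arXiv:1806.11206, 2018.

[2] M. H. Mamduhi, D. Maity, S. Hirche, J. S. Baras, and K. H. Johansson, "Delay-sensitive joint optimal control and resource management in multi-loop networked control systems," arXiv:2007.07634, 2020.

[3] L. Schenato, "Optimal estimation in networked control systems subject to random delay and packet drop," *IEEE Trans. Autom. Control*, vol. 53, 2008.

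[4] J. P. Champati, M. H. Mamduhi, K. H. Johansson, and J. Gross, "Performance characterization using AoI in a single-loop networked control system," in *IEEE INFOCOM Workshops*, 2019.

[5] A. Y. Etcibasi, C. E. Koksal, and E. Ekici, "When mean age is not enough: Distribution-aware scheduling for networked LQR control," arXiv:2606.04361, 2026.

[6] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[7] M. Dutta, R. Singh, and S. Bhatnagar, "Optimal scheduling for remote state estimation over hybrid channels," arXiv:2607.16950, 2026.

[8] C. Kam, S. Kompella, G. D. Nguyen, and A. Ephremides, "Effect of message transmission path diversity on status age," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[9] R. Talak and E. Modiano, "Age-delay tradeoffs in queueing systems," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

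[10] B. Hajek, "Extremal splittings of point processes," *Math. Oper. Res.*, vol. 10, 1985.

[11] E. Altman, B. Gaujal, and A. Hordijk, *Discrete-Event Control of Stochastic Networks: Multimodularity and Regularity*. Springer, 2003.

[12] J. Hubbard, "Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts," *Phys. Rev. B*, vol. 17, 1978.

[13] C. R. Dance and T. Silander, "Optimal policies for observing time series and related restless bandit problems," arXiv:1703.10010, 2017.

[14] O. Jenkinson, "A partial order on ×2-invariant measures," *Math. Res. Lett.*, vol. 15, 2008.
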